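# Approximation Limits of Distributionally Robust Expected Residual Minimization with Bounded Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust expected residual minimization (DRERM) selects a decision for a stochastic variational inequality by minimizing the worst-case mean of the regularized gap function over a moment ambiguity set. Hori, Yamakawa and Yamashita derived a semidefinite approximation of this model and stated that it is exact when the support is one ellipsoid. We show that this statement fails, and we bound what any efficient replacement can achieve. For linear complementarity problems in $n$ variables with affine random data, an ellipsoidal support and the usual convexity condition, affine dual multipliers give a semidefinite program of polynomial size whose worst-case ratio is exactly $n$. Under the randomized exponential time hypothesis, no polynomial-time algorithm attains the ratio $n^{1-\varepsilon}$, either for the optimal value or for the decision. This holds even for a deterministic strongly monotone matrix and an identity covariance estimate. Under a nonuniform version of the hypothesis, and with the covariance estimate as part of the input, the lower bound extends to every family of centrally symmetric convex supports lying between the unit ball and a ball of exponential radius.

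**AMS classification.** 90C33; 90C15; 90C22; 68Q17

## 1. Introduction

We consider the stochastic linear complementarity problem (SLCP): find $x\in\mathbb R^n$ such that

$$x\ge0,\qquad F(x,\xi):=M(\xi)x+q(\xi)\ge0,\qquad \langle F(x,\xi),x\rangle=0,\tag{1}$$

where the random vector $\xi$ takes values in a compact convex set $\Xi\subset\mathbb R^m$. This is the stochastic variational inequality on the orthant $\mathbb R^n_+$.

A single $x$ rarely solves (1) for all $\xi$. Expected residual minimization, due to Chen and Fukushima [8], therefore minimizes the mean of a merit function. A common choice is the regularized gap function [10],

$$f_\alpha(x,\xi):=\max_{y\ge0}\Big\{\langle F(x,\xi),x-y\rangle-\frac1{2\alpha}\|y-x\|^2\Big\},\qquad\alpha>0 .$$

For a distribution that is only partly known, Hori, Yamakawa and Yamashita [13] proposed the model

$$\text{(DRERM)}\qquad \Psi^*:=\inf_{x\ge0}\Psi(x),\qquad \Psi(x):=\sup_{P\in\mathscr P}\mathbb E_P[f_\alpha(x,\xi)].$$

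Here $\mathscr P$ is the ambiguity set of Delage and Ye [9]. It consists of the probability measures on $\Xi$ that satisfy

$$(\mathbb E_P[\xi]-\mu_0)^\top\Sigma_0^{-1}(\mathbb E_P[\xi]-\mu_0)\le\gamma_1,\qquad \mathbb E_P[(\xi-\mu_0)(\xi-\mu_0)^\top]\preceq\gamma_2\Sigma_0,$$

where $\mu_0\in\Xi$, $\Sigma_0\succ O$, $\gamma_1\ge0$ and $\gamma_2\ge1$.

By dualizing the maximum in $f_\alpha$ and applying the S-procedure, they obtained a nonlinear semidefinite program (NSDP) whose value is at least $\Psi^*$. Their Corollary 2.10 states that the two values agree when $\Xi$ is one ellipsoid. The S-procedure is indeed lossless in that case. However, their Lemma 2.2 uses one dual multiplier for all $\xi$, whereas the optimal multiplier depends on $\xi$. Example 1 below shows that the resulting ratio can be infinite.

We ask how much of the exactness can be recovered by any tractable method, and obtain three results.

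- For an ellipsoidal support and under the convexity condition of [13], multipliers that are affine in $\xi$ give a linear semidefinite program (SDP) with ratio $n$ (Theorem 2.4). Polynomial multipliers of any fixed degree do no better in the worst case (Example 2).
- Under the randomized exponential time hypothesis (ETH), no polynomial-time algorithm has ratio $n/2^{\sqrt{\log n}(\log\log n)^{c}}$, where $c$ is an absolute constant (Theorem 3.9). This holds for a ball support. It holds even if the algorithm only has to return a decision, with no estimate of its value.
- Under a nonuniform ETH, the same bound holds for any prescribed family of centrally symmetric convex supports that satisfies a mild size condition (Theorem 3.11). Here $\Sigma_0$ is part of the input.

Several earlier results are related. Xie and Shanbhag [20] obtained tractable robust counterparts of uncertain monotone LCPs by imposing $F(x,\xi)\ge0$ for all $\xi$. In (DRERM), violations of this inequality are penalized instead, and the penalty is the source of our lower bound. Bertsimas et al. [7] proved NP-hardness of exact worst-case expectations in two-stage linear programs with random right-hand sides. Ben-David, Eiron and Simon [5] proved constant-factor hardness of densest region problems, which resemble the inner maximization here. We know of no published inapproximability bound for (DRERM) with an ellipsoidal support.

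Our reduction starts from the hardness of optimization over product vectors, due to Harrow and Montanaro [11]. Barak et al. [3] transferred that hardness to the $2\to4$ norm through fourth moments of linear images of random product vectors. We use random vectors of the same kind but work with their far tails, where the gap becomes almost as large as the number of samples.

Section 2 treats the SDP and its ratio. Section 3 proves the lower bounds, and Section 4 lists open questions.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices. The unit ball of $\mathbb R^m$ is $\mathbb B^m$, the all-ones vector is $\mathbf 1$, and $y_+$ is the componentwise positive part. Logarithms are to base 2.

## 2. Semidefinite approximation with affine multipliers

We first show that constant multipliers give no finite ratio. We then formulate the model with affine multipliers as an SDP and determine its ratio. The following is assumed throughout this section.

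**Assumption 1.**

(i) $M(\xi)$ and $q(\xi)$ are affine in $\xi$.

(ii) $\Xi$ is an ellipsoid, given as an invertible affine image of $\mathbb B^m$.

(iii) $\bar M(\xi):=\frac12(M(\xi)+M(\xi)^\top)-\frac1{2\alpha}I\succeq O$ for all $\xi\in\Xi$.

Condition (iii) is the convexity condition of [13, Theorem 2.16]. An affine change of $\xi$ preserves the form of $\mathscr P$, so we take $\Xi=\mathbb B^m$.

### 2.1. Reformulation into an SDP

Maximizing coordinatewise gives

$$f_\alpha(x,\xi)=\langle x,F(x,\xi)\rangle-\frac{\|x\|^2}{2\alpha}+\frac\alpha2\Big\|\Big(\frac x\alpha-F(x,\xi)\Big)_+\Big\|^2 .\tag{2}$$

For a multiplier $\lambda\ge0$, the dual function used in [13] is

$$\begin{aligned}\omega_\alpha(x,\lambda;\xi)&:=\frac\alpha2\|F(x,\xi)-\lambda\|^2+\langle\lambda,x\rangle\\&=\langle x,F(x,\xi)\rangle-\frac{\|x\|^2}{2\alpha}+\frac\alpha2\Big\|\frac x\alpha-F(x,\xi)+\lambda\Big\|^2\ \ge\ f_\alpha(x,\xi).\end{aligned}\tag{3}$$

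For an integer $r\ge0$, define

$$\Psi_r(x):=\inf_{\lambda(\cdot)}\ \sup_{P\in\mathscr P}\mathbb E_P[\omega_\alpha(x,\lambda(\xi);\xi)],\qquad \Psi_r^*:=\inf_{x\ge0}\Psi_r(x),$$

where $\lambda(\cdot)$ ranges over polynomial maps of degree at most $r$ that are nonnegative on $\Xi$. Then $\Psi\le\Psi_r$. Every feasible point of the NSDP in [13] supplies a constant multiplier and a quadratic majorant of $\omega_\alpha$ on $\Xi$. By weak duality, the value of that NSDP is at least $\Psi_0^*$.

**Example 1 (Constant multipliers).** Let $n=m=\alpha=1$, $\Xi=[-1,1]$, $\mu_0=0$, $\Sigma_0=1/2$, $\gamma_1=0$, $\gamma_2=1$ and $F(x,\xi)=x+1-\xi$. The point $x=0$ solves (1) for every $\xi\in\Xi$, so $\Psi^*=0$. The measure with masses $\frac14,\frac12,\frac14$ at $-1,0,1$ belongs to $\mathscr P$. Under this measure, $\mathbb E[\omega_1]\ge\frac12\operatorname{Var}(\xi)=\frac14$ for all constants $x,\lambda\ge0$. Hence $\Psi_0^*\ge1/4$, which contradicts [13, Corollary 2.10]. The conservativeness of the NSDP [13, Theorem 2.9] is unaffected. ∎

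We now let the multiplier be affine, as in adjustable robust optimization [4]. We need the following form of the duality in [9, Lemma 1].

**Lemma 2.1.** *For a continuous function $\varphi$ on $\Xi$, the value $\sup_{P\in\mathscr P}\mathbb E_P[\varphi]$ equals the infimum of*

$$y_0+\gamma_2\langle\Sigma_0,Y\rangle+\sqrt{\gamma_1}\,\|\Sigma_0^{1/2}y\|\tag{4}$$

*over all $(y_0,y,Y)$ such that $Y\succeq O$ and*

$$\pi(\xi):=y_0+y^\top(\xi-\mu_0)+(\xi-\mu_0)^\top Y(\xi-\mu_0)\ge\varphi(\xi)\qquad\forall\xi\in\Xi .$$

*Proof.* For a probability measure $P$ on $\Xi$, add $\mathbb E_P[\varphi-\pi]$ to (4). The sum does not depend on $y_0$. Its infimum over $y$ and $Y\succeq O$ is $\mathbb E_P[\varphi]$ if $P\in\mathscr P$, and $-\infty$ otherwise. Its supremum over $P$ is (4) with the least feasible $y_0$. The probability measures on $\Xi$ form a weakly compact convex set, so Sion's minimax theorem [17] gives the claim. ∎

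Put

$$\hat\xi:=(1,\xi^\top)^\top,\qquad J:=\operatorname{diag}(1,-I),\qquad \mathcal L:=\{z\in\mathbb R^{m+1}: z_0\ge0,\ z^\top Jz\ge0\}.$$

The second-order cone $\mathcal L$ is self-dual, and $u^\top\hat\xi\ge0$ on $\Xi$ if and only if $u\in\mathcal L$. Thus an affine multiplier has the form $\lambda(\xi)=U\hat\xi$, where every row of $U$ lies in $\mathcal L$.

Define a matrix $B$ and a symmetric matrix $Q$ by the following identities in $\xi$:

$$B\hat\xi=\frac x\alpha-F(x,\xi)+U\hat\xi,\qquad \hat\xi^\top Q\hat\xi=\pi(\xi)-\langle\bar M(\xi),X\rangle-q(\xi)^\top x-\sigma(1-\|\xi\|^2).$$

Both are affine in the variables $(x,X,U,y_0,y,Y,\sigma)$ of the problem

$$\begin{array}{rl}\text{(SDP)}\quad\inf& y_0+\gamma_2\langle\Sigma_0,Y\rangle+\sqrt{\gamma_1}\,\|\Sigma_0^{1/2}y\|\\[2pt] \text{s.t.}&\begin{bmatrix}Q&B^\top\\B&\frac2\alpha I\end{bmatrix}\succeq O,\qquad\begin{bmatrix}1&x^\top\\x&X\end{bmatrix}\succeq O,\\[8pt] &x\ge0,\quad\sigma\ge0,\quad Y\succeq O,\quad\text{each row of }U\text{ lies in }\mathcal L .\end{array}$$

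This is a linear SDP of size polynomial in $n$ and $m$.

**Proposition 2.2.** *For fixed $x\ge0$, the infimum of (SDP) over the other variables is $\Psi_1(x)$.*

*Proof.* By (3),

$$\omega_\alpha(x,U\hat\xi;\xi)=x^\top\bar M(\xi)x+q(\xi)^\top x+\frac\alpha2\|B\hat\xi\|^2 .$$

At a feasible point, Schur complements give $Q\succeq\frac\alpha2B^\top B$ and $X\succeq xx^\top$. Together with Assumption 1(iii), these imply $\pi\ge\omega_\alpha$ on $\Xi$.

Conversely, suppose that $\pi\ge\omega_\alpha$ on $\Xi$, and take $X=xx^\top$. By the S-lemma [15], there is $\sigma\ge0$ such that the quadratic function $\pi-\omega_\alpha-\sigma(1-\|\xi\|^2)$ is nonnegative on $\mathbb R^m$. This means $Q\succeq\frac\alpha2B^\top B$. The claim now follows from Lemma 2.1. ∎

### 2.2. Approximation ratio of the SDP

The next lemma shows that an affine multiplier loses nothing for one coordinate of $F$. Its proof adapts the rank-one decomposition technique of Sturm and Zhang [18].

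**Lemma 2.3.** *Let $\ell\in\mathbb R^{m+1}$, and let $P$ be a probability measure on $\mathbb B^m$. There is a probability measure $P'$ on $\mathbb B^m$ with the same first and second moments such that*

$$\mathbb E_{P'}[(\ell^\top\hat\xi)_+^2]\ \ge\ v:=\inf_{u\in\mathcal L}\mathbb E_P[((\ell+u)^\top\hat\xi)^2].$$

*Proof.* We may assume $v>0$. Let $Z:=\mathbb E_P[\hat\xi\hat\xi^\top]$, so that $\langle J,Z\rangle\ge0$.

Suppose first that $Z\succ O$. The infimum is then attained at some $u$. The optimality conditions say that $p:=Z(\ell+u)$ lies in $\mathcal L$ and $u^\top p=0$. Hence $\ell^\top p=v$. By the Cauchy–Schwarz inequality, $W:=Z-pp^\top/v\succeq O$.

Choose an orthogonal matrix $V$ such that $V^\top W^{1/2}JW^{1/2}V$ is diagonal. Put $r:=2^{m+1}$, $e:=p/\sqrt{rv}$, and $w_\epsilon:=W^{1/2}V\epsilon/\sqrt r$ for $\epsilon\in\{\pm1\}^{m+1}$. Then

$$Z=\sum_\epsilon(ee^\top+w_\epsilon w_\epsilon^\top),\qquad e^\top Je+w_\epsilon^\top Jw_\epsilon=\frac{\langle J,Z\rangle}r\ge0,\qquad \ell^\top e=\sqrt{v/r}.$$

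We claim that for each $w=w_\epsilon$ there are $z^1,z^2\in\mathcal L$ with

$$ee^\top+ww^\top=z^1(z^1)^\top+z^2(z^2)^\top,\qquad(\ell^\top z^1)_+^2+(\ell^\top z^2)_+^2\ge v/r.\tag{5}$$

If $w^\top Jw\ge0$, take $z^1=e$ and $z^2=\pm w$. Otherwise $e^\top Je>0$, and the concave quadratic $\tau\mapsto(e+\tau w)^\top J(e+\tau w)$ has roots $\tau_-<0<\tau_+$. They satisfy

$$|\tau_-|\,\tau_+=\frac{e^\top Je}{|w^\top Jw|}\ge1 .$$

The first coordinate of $e+\tau w$ cannot vanish strictly between the roots, so $e+\tau w\in\mathcal L$ for $\tau\in[\tau_-,\tau_+]$. This interval contains $-1/\tau_+$. Therefore both

$$z^1:=\frac{e+\tau_+w}{\sqrt{1+\tau_+^2}},\qquad z^2:=\frac{\tau_+e-w}{\sqrt{1+\tau_+^2}}$$

lie in $\mathcal L$, and they satisfy the identity in (5). Since $e=(z^1+\tau_+z^2)/\sqrt{1+\tau_+^2}$, the Cauchy–Schwarz inequality gives the inequality in (5).

For each nonzero vector $z=(z_0,\bar z)$ obtained in this way, place mass $z_0^2$ at $\bar z/z_0\in\mathbb B^m$. The resulting measure has moment matrix $Z$, and in particular total mass one. Summing (5) over $\epsilon$ proves the claim.

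If $Z$ is singular, mix $P$ with the uniform measure on $\mathbb B^m$, giving the latter weight $\delta$. The mixture has a positive definite moment matrix, and its infimum is at least $(1-\delta)v$. Apply the first case and take a weak limit point as $\delta\to0$. ∎

This yields the first main result.

**Theorem 2.4.** *Under Assumption 1,*

$$\Psi(x)\le\Psi_1(x)\le n\,\Psi(x)\qquad\forall x\ge0 .$$

*Hence the value of (SDP) lies in $[\Psi^*,n\Psi^*]$. The component $x$ of any feasible point with objective within $\delta$ of that value satisfies $\Psi(x)\le n\Psi^*+\delta$.*

*Proof.* Fix $x\ge0$. Write $x_i/\alpha-F_i(x,\xi)=\ell_i^\top\hat\xi$ and $\beta_i(\xi):=x_iF_i(x,\xi)-x_i^2/(2\alpha)$. The function $\beta_i$ is affine. By (2), $f_\alpha=\sum_i\varphi_i$ with $\varphi_i:=\beta_i+\frac\alpha2(\ell_i^\top\hat\xi)_+^2$. Each $\varphi_i$ is nonnegative, because $y_i=x_i$ is feasible in the maximum that defines it.

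Since $\mathscr P$ is convex and weakly compact, Sion's theorem gives

$$\begin{aligned}\Psi_1(x)&\le\sum_{i=1}^n\inf_{u\in\mathcal L}\sup_{P\in\mathscr P}\mathbb E_P\Big[\beta_i+\frac\alpha2((\ell_i+u)^\top\hat\xi)^2\Big]\\&=\sum_{i=1}^n\sup_{P\in\mathscr P}\inf_{u\in\mathcal L}\mathbb E_P\Big[\beta_i+\frac\alpha2((\ell_i+u)^\top\hat\xi)^2\Big].\end{aligned}$$

Membership in $\mathscr P$ depends only on the first two moments. By Lemma 2.3, the $i$th term is at most $\sup_{P\in\mathscr P}\mathbb E_P[\varphi_i]\le\Psi(x)$. The remaining statements follow from (3) and Proposition 2.2. ∎

**Example 2 (Multipliers of fixed degree).** Fix $n$ and $r\ge1$. Let $m=2$, $\mu_0=0$, $\Sigma_0=I$ and $\alpha=\gamma_1=\gamma_2=1$. Then $\mathscr P$ contains every probability measure on the disc.

Choose distinct unit vectors $p_1,\dots,p_n$ within distance $\eta$ of $p_1$, and put $\ell_i(\xi):=1-(1-p_i^\top\xi)/\delta$. Take $\delta\le1/2$ so small that the caps $\{\xi\in\mathbb B^2:\ell_i(\xi)>0\}$ are disjoint. For $F(x,\xi)=x-\ell(\xi)$ we have $\Psi^*\le\Psi(0)=1/2$ and

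$$\omega_1=\tfrac12\|x\|^2-x^\top\ell(\xi)+\tfrac12\|\ell(\xi)+\lambda(\xi)\|^2 .$$

Suppose that $x\ge0$ and a multiplier of degree at most $r$ make $\omega_1\le n/2$ on the disc. Setting $\xi=0$ gives $\mathbf 1^\top x\le n\delta$. Since $\ell_i\le1$, it follows that $\|\ell+\lambda\|^2\le2n$ on the disc. By the equivalence of norms on polynomials of degree at most $r$, each $\ell_i+\lambda_i$ has a Lipschitz constant $\kappa$ that depends only on $n$ and $r$. Its value at $p_i$ is at least one. For $\eta<1/\kappa$, the value of $\omega_1$ at $p_1$ is therefore at least $\frac n2(1-\kappa\eta)^2-n\delta$.

Together with Theorem 2.4, this shows that $\Psi_r^*/\Psi^*\to n$ as $\eta,\delta\to0$. ∎

## 3. Inapproximability of distributionally robust ERM

Example 2 concerns one family of reformulations. We now treat arbitrary algorithms. We first encode a Boolean formula in a random matrix, then turn such matrices into instances of (DRERM) on a ball, and finally pass to other supports.

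**Assumption 2 (Randomized ETH).** No randomized algorithm with error probability at most $1/3$ decides the satisfiability of 3-CNF formulas with $N$ clauses in time $2^{o(N)}$.

By the sparsification lemma [6], this follows from the usual formulation in terms of the number of variables.

**Definition 3.1.** Consider a randomized algorithm on a class of instances with rational data. It has *value ratio* $\rho$ if it returns a number in $[\Psi^*-1,\ \rho(n)\Psi^*+1]$. It has *solution ratio* $\rho$ if it returns $x\ge0$ with $\Psi(x)\le\rho(n)\Psi^*+1$. In both cases, success is required with probability at least $2/3$, and only for sufficiently large $n$.

### 3.1. Encoding a formula in a matrix

For a Hermitian matrix $H$ on $\mathbb C^d\otimes\mathbb C^d$, let $h(H)$ be the maximum of $(u\otimes v)^*H(u\otimes v)$ over unit vectors $u,v\in\mathbb C^d$.

**Lemma 3.2 (Harrow and Montanaro [11]).** *There is a constant $c_0$ with the following property. For all large $N$, a 3-CNF formula with at most $N$ clauses can be mapped to a Hermitian matrix $H$ on $\mathbb C^d\otimes\mathbb C^d$ such that*

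$$O\preceq H\preceq I,\qquad N\le d\le2^{\sqrt N(\log N)^{c_0}} .$$

*If the formula is satisfiable, then $h(H)=1$. Otherwise $h(H)\le N^{-2}$. The dimension $d$ depends only on $N$, and the entries of $H$ can be computed within $d^{-3}$ in time polynomial in $d$.*

Here $H$ is the accepting operator of the protocol of Aaronson et al. [1], converted to two provers by [11, Lemma 6] and repeated $O(\log N)$ times by [11, Lemma 7]. See also [12, Table 1]. Padding with zeros makes $d$ a function of $N$ with $d\ge N$.

From now on $m:=d^2$. For $T\in\mathbb R^{m\times m}$, let $\nu(T)$ be the maximum of $\|T(u\otimes v)\|$ over real unit vectors $u,v\in\mathbb R^d$.

**Lemma 3.3.** *In time polynomial in $d$, one can compute a rational matrix $T$ with $\|T\|\le1$ such that $\nu(T)\ge1/10$ if the formula is satisfiable, and $\nu(T)\le1/N$ otherwise.*

*Proof.* Let $G:=\operatorname{Re}H$, so that $O\preceq G\preceq I$. Every real unit vector $y$ satisfies $y^\top Gy=y^*Hy$ and

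$$y^\top Gy\le\|Gy\|\le(y^\top Gy)^{1/2}.$$

Thus $\nu(G)\le1/N$ in the unsatisfiable case.

In the satisfiable case, take unit vectors $u=u_1+iu_2$ and $v=v_1+iv_2$ with $\|H^{1/2}(u\otimes v)\|=1$. Since $(\|u_1\|+\|u_2\|)(\|v_1\|+\|v_2\|)\le2$, the triangle inequality gives a real unit product vector $y$ with $\|H^{1/2}y\|\ge1/2$. Hence $\nu(G)\ge1/4$.

Compute a rational $\tilde G$ whose entries are within $d^{-3}$ of those of $G$. Then $\|\tilde G-G\|\le1/d\le1/N$, and $T:=\tilde G/2$ has the required properties for $N\ge20$. ∎

Fix an integer constant $D\ge1$. For an integer $s$ with $N^{1/4}\le s\le N^{1/2}$, put

$$t:=320Ds,\qquad k:=2^{s^2},\qquad\Lambda:=160Dd,\qquad b:=k\,2^{-7t-2}.\tag{6}$$

Note that $b\to\infty$ as $N\to\infty$. Let $w$ and $w'$ be independent, each a sum of $t$ independent uniform vectors in $\{\pm1\}^d$. Define the random vector

$$\chi:=\frac{160}{t^2}\,T(w\otimes w')\in\mathbb R^m .$$

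Since $\|w\|,\|w'\|\le t\sqrt d$, we always have $\|\chi\|\le160d$.

The next lemma separates the two cases by the tails of $\chi$. The exponent is linear in $s$ in one case and quadratic in the other. Part (ii) is a standard estimate of Hanson–Wright type.

**Lemma 3.4.**

*(i) If $\nu(T)\ge1/10$, there is a unit vector $\zeta^*$ with $\Pr[\chi^\top\zeta^*\ge4]\ge2^{-7t}$.*

*(ii) If $\nu(T)\le1/N$, then $\Pr[\chi^\top\zeta\ge1]\le1/k$ whenever $\|\zeta\|\le D$.*

*Proof.* Define $A_\zeta\in\mathbb R^{d\times d}$ by $u^\top A_\zeta v=\zeta^\top T(u\otimes v)$. Then $\|A_\zeta\|_F=\|T^\top\zeta\|\le\|\zeta\|$ and $\max_{\|\zeta\|=1}\|A_\zeta\|=\nu(T)$.

(i) For a unit vector $u$ and a uniform sign vector $\epsilon$, the variable $u^\top\epsilon$ is symmetric, with variance one and fourth moment at most three. The Paley–Zygmund inequality gives $\Pr[u^\top\epsilon\ge1/2]\ge3/32$. Therefore

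$$\Pr[u^\top w\ge t/2]\ge(3/32)^t.\tag{7}$$

Choose a unit vector $\zeta^*$ such that $A:=A_{\zeta^*}$ has $\|A\|\ge1/10$. Applying (7) to a top left singular vector shows that $\|A^\top w\|\ge t/20$ with probability at least $(3/32)^t$. Given such a $w$, apply (7) to $w'$ and the direction of $A^\top w$. We obtain $w^\top Aw'\ge t^2/40$, and hence $\chi^\top\zeta^*\ge4$, with probability at least $(3/32)^{2t}\ge2^{-7t}$.

(ii) Put $A:=A_\zeta/D$. Its singular values satisfy $\sum_j\sigma_j^2\le1$ and $s\sigma_j\le s/N\le1/2$. Let $g,g'$ be independent standard Gaussian vectors. For every $y$ we have $\mathbb E e^{y^\top w}\le e^{t\|y\|^2/2}=\mathbb E e^{\sqrt t\,y^\top g}$. Using this conditionally, first for $w$ and then for $w'$, gives

$$\mathbb E\exp\Big(\frac st\,w^\top Aw'\Big)\le\mathbb E\exp(s\,g^\top Ag')=\prod_j(1-s^2\sigma_j^2)^{-1/2}\le e^{s^2}.$$

By (6), the event $\chi^\top\zeta\ge1$ is the event $\frac st w^\top Aw'\ge2s^2$. Markov's inequality bounds its probability by $e^{-s^2}\le1/k$. ∎

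For a matrix $C$ and a threshold $\tau>0$, define

$$g_C(\zeta;\tau):=\|(C\zeta-\tau\mathbf 1)_+\|^2 .$$

**Proposition 3.5.** *Let the rows of $C\in\mathbb Q^{k\times m}$ be independent copies of $\chi$. For large $N$, the following hold.*

*(i) Always, $g_C(\zeta;\Lambda)=0$ for all $\zeta\in D\mathbb B^m$.*

*(ii) If the formula is unsatisfiable, then with probability at least $1-2^{-m}$ we have $g_C(\zeta;2)\le m^4$ for all $\zeta\in D\mathbb B^m$.*

*(iii) If the formula is satisfiable, then with probability $1-o(1)$ some unit vector $\zeta^*$ has $g_C(\zeta^*;3)\ge2b$.*

*Proof.* Part (i) follows from $\|\chi\|\le160d$.

For (ii), take a $1/(160d)$-net of $D\mathbb B^m$ consisting of at most $(1+320Dd)^m$ of its points. By Lemma 3.4(ii), the probability that $m^2$ or more rows have inner product at least one with a given net point is at most

$$\binom{k}{m^2}k^{-m^2}\le\frac1{(m^2)!}.$$

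For large $N$, the union bound shows that this happens at no net point, with probability at least $1-2^{-m}$. If a row has inner product greater than two with $\zeta$, then it has inner product greater than one with the nearest net point. Thus $g_C(\zeta;2)$ has fewer than $m^2$ nonzero terms. Each is at most $\Lambda^2$, and $\Lambda^2\le m^2$ for large $N$.

For (iii), take $\zeta^*$ from Lemma 3.4(i). The number of rows whose inner product with $\zeta^*$ is at least four is binomial with mean at least $4b$. By Chebyshev's inequality, it is at least $2b$ with probability $1-o(1)$. Each such row contributes at least one to $g_C(\zeta^*;3)$. ∎

### 3.2. Reduction to DRERM

All instances below have $\alpha=1$ and a deterministic matrix $M$ with $M+M^\top=2I$. They are strongly monotone and satisfy Assumption 1(i) and (iii). For them, (2) becomes

$$f_1(x,\xi)=\tfrac12\|x\|^2+q(\xi)^\top x+\tfrac12\|(x-F(x,\xi))_+\|^2 .\tag{8}$$

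**Definition 3.6.** Fix an ambiguity set $\mathscr P$ and a scale $\theta>0$, and put $a:=\gamma_2m^5$. A matrix $C$ with $k$ rows is

- *bounded* if $\mathbb E_P[g_C(\xi;\Lambda\theta)]\le a$ for all $P\in\mathscr P$;
- *light* if $\mathbb E_P[g_C(\xi;2\theta)]\le a$ for all $P\in\mathscr P$;
- *heavy* if $\mathbb E_P[g_C(\xi;3\theta)]\ge b$ for some $P\in\mathscr P$ with mean zero.

**Lemma 3.7.** *Let $F(x,\xi)=x+2\theta\mathbf 1-C\xi$. If $C$ is light, then $\Psi^*\le a/2$. If $C$ is heavy, then $\Psi^*\ge b/2$.*

*Proof.* By (8),

$$f_1(x,\xi)=\tfrac12\|x\|^2+(2\theta\mathbf 1-C\xi)^\top x+\tfrac12g_C(\xi;2\theta).$$

For the first claim, take $x=0$. For the second, use the measure in the definition of a heavy matrix. The first two terms have nonnegative mean for every $x\ge0$, and $g_C(\xi;2\theta)\ge g_C(\xi;3\theta)$. ∎

This lemma concerns only the optimal value. To make the decision hard, we use many matrices and give the decision maker a budget that suffices to neutralize one of them.

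Given $C_1,\dots,C_r$, let $x=(z^1,\dots,z^r,u,v)$ with $z^j\in\mathbb R^k$, $u\in\mathbb R^r$ and $v\in\mathbb R$. Define

$$\begin{aligned}F_{z^j}&:=z^j+\theta(2+\Lambda u_j)\mathbf 1-C_j\xi,\\ F_{u_j}&:=u_j-\theta\Lambda\,\mathbf 1^\top z^j+kv,\\ F_v&:=v+k(1-\mathbf 1^\top u).\end{aligned}\tag{9}$$

The coefficient matrix of $x$ is deterministic, and it is the identity plus a skew-symmetric matrix.

**Lemma 3.8.** *Suppose that $C_i$ is bounded and heavy, and that $C_j$ is light for all $j\ne i$. Then the instance (9) has $\Psi^*\le(1+ra)/2$. Moreover, if $x\ge0$ and $\Psi(x)<b/2$, then fewer than $2\Lambda$ indices $j$ satisfy $u_j\ge u_i$.*

*Proof.* Set $u_i=1$ and all other variables to zero. By (8),

$$f_1=\tfrac12+\tfrac12g_{C_i}(\xi;(2+\Lambda)\theta)+\tfrac12\sum_{j\ne i}g_{C_j}(\xi;2\theta),$$

which gives the first claim.

Now let $P$ be a mean-zero measure that shows $C_i$ to be heavy. Then $\mathbb E_P[q(\xi)]\ge0$. Dropping nonnegative terms from the mean of (8), we obtain for every $x\ge0$

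$$\Psi(x)\ge\tfrac12\mathbb E_P[g_{C_i}(\xi;(2+\Lambda u_i)\theta)]+\tfrac{k^2}2(\mathbf 1^\top u-1)_+^2 .$$

If $\Psi(x)<b/2$, the first term forces $u_i>1/\Lambda$. Since $k^2\ge b$, the second forces $\mathbf 1^\top u<2$. These two inequalities give the second claim. ∎

We can now prove the second main result. Its last step combines self-reduction with a selection procedure, in the manner of Selman [16], and the random thinning idea of Valiant and Vazirani [19].

**Theorem 3.9.** *Suppose that Assumption 2 holds. Fix rational numbers $\gamma_1\ge0$ and $\gamma_2\ge1$, and integers $R(m)\ge\sqrt m$ computable in time polynomial in $m$. Consider the instances of (DRERM) with $q$ affine, $M$ deterministic, and*

$$\alpha=1,\qquad M+M^\top=2I,\qquad\mu_0=0,\qquad\Sigma_0=I,\qquad\Xi=R(m)\,\mathbb B^m .$$

*(i) There is an absolute constant $c$ such that no randomized polynomial-time algorithm has value ratio or solution ratio*

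$$\rho(n)=n\,2^{-\sqrt{\log n}\,(\log\log n)^c}.$$

*(ii) For every $\varepsilon\in(0,1)$, no randomized algorithm with running time $2^{O((\log L)^{2-\varepsilon})}$ on inputs of length $L$ has value ratio or solution ratio $\rho(n)=n^{1-\varepsilon}$.*

*The statements on the value ratio hold already for $M=I$.*

*Proof.* Suppose that such an algorithm exists. Take $D=1$ and $\theta=R:=R(m)$.

*Step 1: the matrices.* We show that the matrix $C$ of Proposition 3.5 has the following property.

> (P) It is always bounded. For an unsatisfiable formula, it is light with probability at least $1-2^{-m}$. For a satisfiable formula, it is heavy with probability $1-o(1)$.

Boundedness follows from $g_C(\xi;\Lambda R)=R^2g_C(\xi/R;\Lambda)=0$ on $\Xi$.

Next, write $\xi\in\Xi$ as $\|\xi\|\zeta$ with $\|\zeta\|=1$. In the event of Proposition 3.5(ii),

$$g_C(\xi;2R)\le\|\xi\|^2g_C(\zeta;2)\le m^4\|\xi\|^2 .$$

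Since $\mathbb E_P\|\xi\|^2\le\gamma_2m$ for $P\in\mathscr P$, the matrix is light.

In the event of Proposition 3.5(iii), extend $e_1:=\zeta^*$ to an orthonormal basis $e_1,\dots,e_m$. Put mass $1/(2R^2)$ on each point $\pm Re_j$ and the remaining mass at zero. This measure has mean zero and covariance $I$, so it belongs to $\mathscr P$. Under it, the mean of $g_C(\xi;3R)$ is at least $\frac12g_C(\zeta^*;3)\ge b$. Thus the matrix is heavy.

*Step 2: the parameters.* Put $K:=m^2$. For (i), take $s=\lfloor\sqrt N/\log N\rfloor$ and $c=c_0+2$. For (ii), take $s=\lceil N^{1/4+\varepsilon/16}\rceil$. We claim that for large $N$,

$$\rho(n)(1+Ka)+4<b\qquad\text{whenever }k\le n\le3Kk.\tag{10}$$

Indeed, $\log(K^2a\,2^{7t})=O(\sqrt N(\log N)^{c_0})$. For $n\ge k$, the quantity $\log(n/\rho(n))$ is $\Omega(\sqrt N(\log N)^{c_0+1})$ in case (i), and at least $\varepsilon N^{1/2+\varepsilon/8}$ in case (ii). Hence $\rho(n)(1+Ka)/b\to0$. Since $b\to\infty$, (10) follows.

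In both cases $d\le k$ for large $N$, so every instance below is built in time $k^{O(1)}$. In case (i), $\log k\le N/(\log N)^2$. In case (ii), $(\log k)^{2-\varepsilon}=O(N^{1-\varepsilon/4})$. Therefore $k^{O(1)}$ calls of the algorithm take total time $2^{o(N)}$.

*Step 3: the value ratio.* Run the algorithm on the instance of Lemma 3.7, which has $n=k$. If the run succeeds, its output is at least $b/2-1$ for a heavy matrix. By (10), it is less than $b/2-1$ for a light matrix. By (P), this decides satisfiability with probability at least $2/3-o(1)$. A majority vote over a constant number of independent runs contradicts Assumption 2.

*Step 4: the solution ratio.* Let $\phi$ have at most $N/4$ clauses, and hence at most $3N/4$ variables. A partial assignment can be imposed by adding unit clauses, and the result has at most $N$ clauses. Call the partial assignment *good* if this formula is satisfiable.

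We keep a list of at most $K/2$ assignments to an initial segment of the variables, starting with the empty assignment. In each round, we extend every member by both values of the next variable. This gives at most $K$ candidates. For each $l=1,\dots,\lceil\log K\rceil+1$, we then perform the following trial $N$ times.

1. Select each candidate independently with probability $2^{-l}$. End the trial if none is selected.
2. Generate a matrix $C_j$ for each selected candidate, and run the algorithm on the instance (9).
3. Mark the $2\Lambda$ selected candidates with the largest $u_j$, or all of them if there are fewer.

The marked candidates form the next list. Since $N\le d$, their number is at most $2\Lambda N(\log K+2)=O(d^2\log d)$. This is below $K/2=d^4/2$ for large $N$.

Suppose that $y\ge1$ of the candidates are good. Some $l$ satisfies $1/4<y2^{-l}\le1/2$. A trial with this $l$ selects exactly one good candidate with probability at least $y2^{-l}(1-y2^{-l})\ge1/8$. Given this event, (P) and $K2^{-m}\to0$ show that the hypothesis of Lemma 3.8 holds with probability $1-o(1)$.

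The instance has $k\le n\le3Kk$. If the algorithm succeeds, then (10) gives

$$\Psi(x)\le\rho(n)(1+Ka)/2+1<b/2 .$$

By Lemma 3.8, the good candidate is then marked. Each trial with this $l$ thus marks a good candidate with probability at least $1/13$. The round loses all good candidates with probability at most $(12/13)^N$.

After fewer than $N$ rounds, the list consists of complete assignments, which we test directly. If $\phi$ is satisfiable, a satisfying assignment is found with probability $1-o(1)$. The total time is $2^{o(N)}$, which contradicts Assumption 2. ∎

**Remark 1.** The radius may be as large as $2^m$, so enlarging the ball does not remove the difficulty. The measure in Step 1 has mean $\mu_0$ and covariance exactly $\Sigma_0$. Hence the theorem also holds for the smaller ambiguity set in which these two moments are prescribed.

### 3.3. Other bounded supports

One might hope to avoid Theorem 3.9 by using a box, an $\ell_1$-ball or a budget set as the support. However, $\Sigma_0$ can confine $\xi$ close to a section of the support, and $q$ can project that section. The following theorem shows that these two operations always produce a set close to an ellipsoid.

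**Lemma 3.10 (Quotient of subspace theorem, Milman [14]).** *There is an absolute integer constant $D_0$ such that, for every convex body $\Xi=-\Xi$ in $\mathbb R^{2m}$, there are a subspace $V$ and a linear map $E\colon V\to\mathbb R^m$ with*

$$\mathbb B^m\subseteq E(\Xi\cap V)\subseteq D_0\mathbb B^m .$$

**Theorem 3.11.** *Suppose that satisfiability of 3-CNF formulas with $N$ clauses has no circuits of size $2^{o(N)}$. Fix any sequence of compact convex sets $\Xi_p=-\Xi_p\subset\mathbb R^p$, $p=1,2,\dots$, with*

$$\mathbb B^p\subseteq\Xi_p\subseteq2^{p^{O(1)}}\mathbb B^p .$$

*Then the conclusions of Theorem 3.9 hold when the support is taken from this sequence and $\Sigma_0\succ O$ is part of the input.*

*Proof.* Let $\Xi:=\Xi_{2m}\subseteq R\,\mathbb B^{2m}$, where $R$ is an integer with $m^{O(1)}$ bits. Take $V$ and $E$ from Lemma 3.10, and let $\Pi$ be the orthogonal projection onto $V$. Since $\mathbb B^{2m}\subseteq\Xi$, we have $\|E\Pi\|\le D_0$. Put

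$$D:=4D_0+1,\qquad\theta:=1,\qquad\delta:=(4\gamma_2mk\Lambda^2R^2)^{-1}.$$

Choose rational matrices $\tilde E$ and $\Sigma_0$ of bit length $m^{O(1)}$ such that

$$\|\tilde E-2E\Pi\|\le1/R,\qquad R^2\Pi+\delta I\preceq\Sigma_0\preceq R^2\Pi+2\delta I .$$

They depend only on $N$. We show that $C\tilde E$ has property (P), where $C$ is the matrix of Proposition 3.5.

Suppose that $\xi\in\Xi$ and $\|\xi-\Pi\xi\|\le1$. Then $\Pi\xi\in2(\Xi\cap V)$, so $\|\tilde E\xi\|\le4D_0+1=D$. Parts (i) and (ii) of Proposition 3.5 therefore apply to $\tilde E\xi$.

By Markov's inequality, the remaining points of $\Xi$ have probability at most $4\gamma_2m\delta$ under every $P\in\mathscr P$. On all of $\Xi$ we have $\|\tilde E\xi\|\le DR$, and hence $g_C(\tilde E\xi;\tau)\le k\Lambda^2R^2$ for every $\tau>0$. These points thus contribute at most one to the mean. Since $m^4+1\le a$, the matrix $C\tilde E$ is always bounded, and it is light in the event of Proposition 3.5(ii).

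The support function of $\tilde E(\Xi\cap V)$ is at least $2-1=1$ on unit vectors, so this set contains $\mathbb B^m$. In the event of Proposition 3.5(iii), choose $\xi^*\in\Xi\cap V$ with $\tilde E\xi^*=\zeta^*$. The measure with mass $1/2$ at each of $\pm\xi^*$ has mean zero. It lies in $\mathscr P$ because $\xi^*(\xi^*)^\top\preceq R^2\Pi$. Thus $C\tilde E$ is heavy.

Steps 2–4 in the proof of Theorem 3.9 use the ambiguity set only through (P). They give a randomized algorithm for satisfiability that runs in time $2^{o(N)}$, with $(\tilde E,\Sigma_0)$ as advice. Reduce its error below the reciprocal of the number of formulas by repetition, and fix the random bits. This gives circuits of size $2^{o(N)}$, a contradiction. ∎

## 4. Concluding remarks

For the SLCP with an ellipsoidal support, the NSDP of [13] is conservative but has no finite approximation ratio. Under Assumption 1, affine multipliers reduce the worst-case ratio to exactly $n$ with an SDP of polynomial size. Under the randomized ETH, no polynomial-time algorithm improves the exponent of $n$, although the problem is convex in the decision. The orthant is a special case of the polyhedra in [13], so the lower bounds also apply to the general model there. Our upper bound is proved only for the orthant.

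Two questions remain. The first is whether Assumption 2 can be replaced by $\mathrm P\ne\mathrm{NP}$. Our proof inherits it from Lemma 3.2, and the known constant-gap lower bound for that problem rests on the ETH; see [2]. The second is where the best ratio lies between $n$ and $n/2^{\sqrt{\log n}(\log\log n)^c}$.
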